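# Minimax Estimation of Heterogeneous Treatment Effects with Sparse or Dense Linear Nuisance Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a $k$-sparse vector $\theta$ of interactions between a treatment and $p$ of $d$ controls. The treatment and the baseline outcome are linear in the controls, with $s$-sparse coefficients. We observe $N$ control vectors, of which $n$ come with a treatment and an outcome. Orthogonal plug-in estimation has a nuisance term of order $s\log d/n$ in this model, and we ask how far that term can be improved.

We assume bounded coefficient norms, non-degenerate sub-Gaussian data, constant treatment noise variance, and a dimension-free variance bound for quadratic forms of the controls. The last condition holds for independent coordinates and for strongly log-concave designs. If $d\ge\min(s,n)^3$ and $k\log(ep/k)\le n$, the minimax error is of order

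$$\sqrt{\frac{k\log(ep/k)}{n}}+\min\Big\{1,\frac{s\log(ed/s)}{n}\Big\}\cdot\min\Big\{1,\sqrt{\frac{s\log(ed/s)}{N}}\Big\}.$$

For dense nuisances, fixed $p$ and $N\ge d\log(ed)$, it is of order $n^{-1/2}+\min\{1,\sqrt d/n\}\sqrt{d/N}$ for every $d$. Enough unlabeled controls therefore give the oracle rate with no nuisance sparsity at all. This holds even where the average treatment effect cannot be estimated consistently, and it fails if the condition on quadratic forms is dropped.

## 1 Introduction

A standard way to estimate a sparse parameter in a semiparametric model is to learn the nuisance components first and then minimize a penalized orthogonal loss. Chernozhukov, Nekipelov, Semenova and Syrgkanis [9] show that the resulting error is of order $\sqrt k(\sqrt{\log p/n}+g_n^2)$, where $g_n$ is the first-stage error. We determine how far this guarantee can be improved in the example that motivates their theory.

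**Example 1** (Linear Heterogeneous Treatment Effects)**.** *Let $u\in\mathbb R^d$ be controls and $x=\phi(u)\in\mathbb R^p$ known features. The outcome $y$ and the treatment $\tau$ satisfy*

$$y=\tau(\mu_0+x'\theta_0)+u'\alpha_0+\epsilon,\qquad \tau=u'\beta_0+\eta,\qquad \mathbb E[\epsilon\mid\tau,u]=\mathbb E[\eta\mid u]=0. \tag{1}$$

*The target $\theta_0$ is $k$-sparse. The nuisance vectors $\alpha_0,\beta_0$ are $s$-sparse, and $s=d$ is allowed. For centered features, $\mu_0$ is the average treatment effect. Example 1 of [9] has $x=u$ and $\mu_0=0$.*

The aim stated in [9] is an error that does not depend on $s$. A second-order bound achieves this only for small $s$, and it says nothing once $s\ge n$. Control vectors are often available without treatments or outcomes, so we allow $N\ge n$ control vectors, of which $n$ are labeled. The setting of [9] is $N=n$.

**Outline of Main Result.** Write

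$$r_n=\sqrt{\frac{k\log(ep/k)}{n}},\qquad g_m=\sqrt{\frac{s\log(ed/s)}{m}},\qquad \kappa_n=1\wedge\frac{s\log(1+\sqrt d/s)}{n}.$$

Besides the regularity conditions of Section 2, we assume that $\operatorname{Var}(u'Mu)\lesssim\|M\|_F^2$ for all matrices $M$. The law of $u$ is otherwise unknown, including its covariance. We construct an estimator with error

$$r_n+(1\wedge g_n)^2(1\wedge g_N). \tag{2}$$

When the features are coordinates of $u$, $r_n\le1$ and $d\ge\min(s,n)^3$, no estimator does better. The second-order term is thus multiplied by a third factor, which depends only on the number of control vectors. For $s=d$, fixed $p$ and $N\ge d\log(ed)$, we obtain the exact rate for every $d$.

The third factor is specific to heterogeneity. The average effect has error at least of order $\kappa_n$ even if the law of $u$ is known. For instance, take fixed $p$, $d=n^2$ dense controls and $N=n^3$. Then $\theta_0$ is estimable at rate $n^{-1/2}$, while $\mu_0$ is not consistently estimable.

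**Why the Nuisance Need Not Be Learned.** Consider an instrument $w(u)\tau$. The coefficient of its projection on $u$ is $\Sigma^{-1}T_w\beta_0$, where $\Sigma=\mathbb E[uu']$ and $T_w=\mathbb E[w\,uu']$. The average effect calls for $w=1$, and then this coefficient is $\beta_0$ itself. Heterogeneity calls for a centered $w$, and then our design condition bounds $\|T_w\|_F$ in any dimension. In effect, only a bounded number of directions of $\beta_0$ matter. The controls alone reveal these directions, to accuracy $g_N$.

The difficulty is that $\Sigma^{-1}$ cannot be estimated when $d\gg N$, and the labeled sample is too small to balance when $s\gg n$. We balance the entire pool of controls instead. We then treat the labeled observations as a random subsample of that pool.

**Literature Review.** Second-order nuisance terms are optimal in structure-agnostic models [2, 18], including models with many treatments [19]. For a single coefficient in sparse linear regression, the term $s\log d/n$ is necessary [6], and one sparse nuisance suffices to attain it [5]. Gu [14] gives the corresponding rate for general learners and shows that it cannot be improved even for sparse linear nuisances with identity covariance.

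Known improvements use other structure. The methods of [17, 20] need non-Gaussian treatment noise. The triple Lasso [10] needs an approximate inverse Gram matrix whose rows have bounded $\ell_1$ norm. In likelihood models one can orthogonalize to higher order [4], which in linear regression leads to residualizing on all products of controls [10, Remark 2.2]. Dense nuisances are treated in [8] for Gaussian designs in the proportional regime, and in [13] for two-sample testing with fewer controls than observations. Our upper bound allows Gaussian noise, an unknown non-Gaussian design, and any $s$ and $d$. To our knowledge, neither it nor the matching lower bound was known.

Several of our tools are borrowed. The correction is a second-order influence function term [23]. It is chosen by a balancing program in the spirit of [1, 14, 16] and evaluated as an incomplete U-statistic [3]. We aggregate by medians of means, with a VC argument as in [11]. For linear $w$, the bound on $\|T_w\|_F$ is a familiar third-moment estimate from convex geometry; see [12]. The lower bounds use mixture calculations of the kind in [7, 15].

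## 2 Estimation with Unlabeled Controls

We observe i.i.d. controls $u_1,\dots,u_N$, together with $(\tau_i,y_i)$ for $i\le n\le N$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. Fix $1\le k\le p$, $1\le s\le d$ and a constant $K\ge1$. Estimators may use these numbers.

**REGULARITY ASSUMPTION 1** (Parameters and Design)**.** *The vector $\theta_0$ is $k$-sparse, $\alpha_0$ and $\beta_0$ are $s$-sparse, and $|\mu_0|,\|\theta_0\|,\|\alpha_0\|,\|\beta_0\|\le K$. For unit vectors $a$ and $v$, we have $\|u'a\|_{\psi_2},\|x'v\|_{\psi_2}\le K$. The eigenvalues of $\Sigma=\mathbb E[uu']$ and $\operatorname{Cov}(x)$ are at least $1/K$.*

**REGULARITY ASSUMPTION 2** (Noise)**.** *The conditional $\psi_2$ norms of $\eta$ given $u$, and of $\epsilon$ given $(\tau,u)$, are at most $K$. The variance $\sigma^2(u)=\mathbb E[\eta^2\mid u]$ is at least $1/K$. Moreover, either (a) $\sigma^2(u)$ is constant, or (b) $\mu_0=0$ and $\mathbb E[x]=0$.*

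Case (b) covers the example of [9] with centered controls and heteroskedastic noise.

**ASSUMPTION 3** (Variance of Quadratic Forms)**.** *For every symmetric matrix $M$, $\operatorname{Var}(u'Mu)\le K\|M\|_F^2$.*

If $u$ satisfies a Poincaré inequality with constant $C_P$, this variance is at most $4C_P\|\Sigma\|\,\|M\|_F^2$. The assumption therefore covers strongly log-concave designs, with or without an appended intercept. It also covers images, under a matrix of bounded norm, of independent centered coordinates with bounded fourth moments. Both simulation designs of [9] satisfy it.

### 2.1 A Corrected Instrument

Let $\Pi$ denote $L^2$ projection on the linear functions of $u$.

**Lemma 1** (Centered Weights)**.** *Let Assumptions 1 and 3 hold, and let $w(u)$ be bounded with mean zero. Put $T=\mathbb E[w\,uu']$ and $M=\Sigma^{-1}T\Sigma^{-1}$. Then $\|M\|_F\le K^{5/2}\|w\|_{L^2}$, and $\Pi(w\,u'b)=u'M\Sigma b$ for every $b$.*

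*Proof.* We have $\|T\|_F^2=\operatorname{Cov}(w,u'Tu)\le\|w\|_{L^2}\sqrt K\|T\|_F$ and $\|\Sigma^{-1}\|\le K$. The second claim is the normal equation. ∎

Replacing $(n,N)$ by $(\lfloor n/3\rfloor,\lfloor N/3\rfloor)$ affects only constants. We may thus use an auxiliary labeled sample of size $n$ and two pools $S_1,S_2$, each of size $N$ with $n$ labels. Let $\mathbb E_1,\mathbb E_2$ denote pool averages.

**Directions and Weights.** Fix a large constant $H\ge2$. For each set of $\min(2k,p)$ coordinates, take a minimal $H^{-2}$-net of the unit vectors supported on that set. Let $V$ be the disjoint union of these nets, and let $\mathcal J(v)$ be the coordinate set from which $v$ came. Let $\psi_v$ be $x'v$ clipped to $[-H,H]$, and put $w_v=\psi_v-\mathbb E_2\psi_v$.

**Balancing the Pools.** For a matrix $B$ indexed by $S_1\times S_2$ and functions $f,h$ of an observation, define

$$Q_v(f,h)=\frac1{N^2}\sum_{i\in S_1}\sum_{j\in S_2}(w_{v,j}f_j-B_{ij}f_i)\,h_j .$$

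We impose the following constraints on $B$, for all $4s$-sparse unit vectors $a,b$:

$$\frac1{N^2}\sum_{i,j}B_{ij}^4\le C_1,\qquad |Q_v(u'b,u'a)|\le C_1H^2\Delta,\qquad Q_v(u'b,w_v\,u'b)\ge-C_1H^2\Delta. \tag{3}$$

They control variance, bias and curvature, respectively. They are closed, convex, and involve only the controls. Let $B_v$ be the feasible matrix of least Frobenius norm, or zero if there is none. From now on $Q_v$ is formed with $B_v$.

The constants $H,C_1,c_0$, the tolerance $\Delta\lesssim g_N+r_n$, and the odd number of blocks $L\asymp k\log(ep/k)$ are specified in Appendix A.

---

**Algorithm 1** Pool-Balanced Instrumental Estimator

1. If $g_n\le c_0$, use the auxiliary sample to compute the sparse least squares estimates $\hat\beta$ of $\beta_0$ and $\hat\gamma$ of $\gamma_0=\alpha_0+\mu_0\beta_0$ given in Appendix A.1. Otherwise set $\hat\beta=\hat\gamma=0$. Put
$$e=\tau-u'\hat\beta,\qquad R(\theta)=y-\tau x'\theta-u'\hat\gamma .$$
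2. Independently of the data, draw $n$ i.i.d. uniform pairs of positions $(I,J)\in S_1\times S_2$. Fill the pools with distinct observations, placing a labeled one in every position drawn.
3. Compute $w_v$ and $B_v$ for each $v\in V$.
4. Form $L$ disjoint blocks of $m=\lfloor n/L\rfloor$ pairs. Let $\Psi_l(v,\theta)$ be the average over block $l$ of $\iota_vR_J(\theta)$, where
$$\iota_v=w_{v,J}\,e_J-(B_v)_{IJ}\,e_I .$$

**Return:** a $k$-sparse minimizer $\hat\theta$ of $\max_{v\in V}|\operatorname{median}_l\Psi_l(v,\theta)|$.

---

The minimum is attained because the criterion is nonnegative, continuous and piecewise affine.

### 2.2 Main Theorems

**Theorem 2** (Convergence Rate)**.** *For each $\delta\in(0,1)$ there is an estimator such that, under Assumptions 1–3, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta_0\|\le C(K,\delta)\,\big\{r_n+(1\wedge g_n)^2(1\wedge g_N)\big\}.$$

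*It is the output of Algorithm 1 if $\max(r_n,g_N)\le c_0$, and zero otherwise.*

If the pools contain more than $d$ vectors, the remaining imbalance can be removed exactly, at some cost in variance.

**Theorem 3** (Dense Nuisance Components)**.** *Let $s=d$ and $N\ge d\log(ed)$. For each $\delta\in(0,1)$ there is an estimator such that, under Assumptions 1–3, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta_0\|\le C(K,\delta,p)\,\Big\{\frac1{\sqrt n}+\frac{d}{n\sqrt N}\Big\}.$$

## 3 Lower Bounds

In Sections 3 and 4, $x$ consists of the first $p\le d$ coordinates of $u$. We also assume that $d\ge3$, that $r_n\le1$, and that $K$ exceeds an absolute constant. Define

$$\mathfrak M=\inf\Big\{r:\ \text{some }\hat\theta\text{ satisfies }\sup_P P(\|\hat\theta-\theta_0\|>r)\le1/5\Big\},$$

where $P$ ranges over the laws satisfying (1) and Assumptions 1–3.

**Theorem 4** (Minimax Lower Bound)**.** *For an absolute constant $c>0$,*

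$$\mathfrak M\ge c\,\{r_n+\kappa_n(1\wedge g_N)\}.$$

*This remains true if it is known that $\mu_0=0$, $\mathbb E[u]=0$, $\Sigma=I$, and $\eta,\epsilon$ are Gaussian and independent of each other and of $u$.*

The hard instances have two groups whose control covariances differ by a hidden matrix of rank two. Confounding along the hidden directions then imitates a difference in treatment effects.

The next result shows where the factor $g_N$ is unavailable. Part (a) is a version of known bounds [6, 14] and is included for comparison.

**Proposition 5** (Limits of Unlabeled Data)**.** *Suppose the estimator is given the law of $u$.*

*(a) Under Assumptions 1–3 with $\mathbb E[x]=0$, the minimax error for $\mu_0$ is at least $c\kappa_n$.*

*(b) Under Assumptions 1 and 2 alone, the minimax error for $\theta_0$ is at least $c\kappa_n$.*

## 4 Minimax Rates

**Corollary 6** (Matching Bounds)**.** *In the setting of Section 3:*

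*(a) If $d\ge\min(s,n)^3$, then $\mathfrak M\asymp r_n+(1\wedge g_n)^2(1\wedge g_N)$, with constants depending only on $K$.*

*(b) If $s=d$ and $N\ge d\log(ed)$, then, with constants depending only on $K$ and $p$,*

$$\mathfrak M\asymp\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt d}{n}\Big\}\sqrt{\frac dN}.$$

*Proof.* For (a), it suffices to check that $\kappa_n\gtrsim(1\wedge g_n)^2$. If $s\le n$, then $\log(1+\sqrt d/s)\ge\log(1+d^{1/6})\gtrsim\log(ed)$. If $s>n$, then $\kappa_n\ge\log2$, because $s\log(1+\sqrt d/s)$ increases in $s$. For (b), we have $\kappa_n\asymp1\wedge(\sqrt d/n)$, and we take the better of Theorems 2 and 3. ∎

**Sparse Nuisances.** In case (a), suppose that $s\log d\le n$. The oracle rate is attainable exactly when

$$N\gtrsim\frac{(s\log d)^3}{n\,k\log(ep/k)}.$$

Without unlabeled data, the optimal nuisance term is $(s\log d/n)^{3/2}$.

**Dense Nuisances.** In case (b), the rate $n^{-1/2}$ is attainable exactly when $N\gtrsim\min\{d^2/n,\ nd\}$.

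**Remark 1** (Scope)**.** Our upper and lower bounds need not match outside cases (a) and (b). Algorithm 1 searches over supports, and we make no claim about its running time. Our design conditions also differ from those of [9], which bounds individual coordinates and does not impose Assumption 3.

## A Omitted Proofs from Section 2

We use four standard facts, in which $C$ is an absolute constant. See [21] for the first and [24] for the others.

- **(F1)** If $Z_i$ are i.i.d. Euclidean vectors with $\big\|\|Z_i\|\big\|_{\psi_1}\le A$ and $1\le t\le N$, then $\|N^{-1}\sum_{i\le N}Z_i-\mathbb EZ_1\|\le CA\sqrt{t/N}$ with probability at least $1-2e^{-t}$.
- **(F2)** The unit sphere of $\mathbb R^j$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^j$. The norm of a bilinear form is at most twice its largest absolute value on a pair of $1/4$-nets.
- **(F3)** The largest absolute value of $j$ variables with $\psi_2$ norm at most $A$ has mean at most $CA\sqrt{\log 2j}$.
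- **(F4)** For $L$ i.i.d. points in $\mathbb R^j$, with probability at least $1-e^{-t}$, every half-space has empirical frequency within $C\sqrt{(j+t)/L}$ of its probability.

Below, $C$ and $c$ depend only on $(K,\delta)$, while $C_H$ may also depend on $H$. We first choose $H$ large and then $c_0\le1$ small. "With high probability" means with probability at least $1-\delta/10$, and we work on the intersection of the events already obtained.

If $\max(r_n,g_N)>c_0$, the rate in Theorem 2 is at least $c_0^3$, so the zero estimator suffices. We therefore assume $r_n,g_N\le c_0$.

Let $\mathcal N$ be a union of minimal $1/4$-nets of the unit spheres on all sets of $\min(4s,d)$ coordinates. Put

$$t=\log|V|+2\log|\mathcal N|+\log(C/\delta),\qquad \Delta=\sqrt{t/N}.$$

By (F2), $\log(2|V|)\le C_Hk\log(ep/k)$ and $\Delta\le C_H(g_N+r_n)\le1$. Let $L$ be the least odd integer above $C(k+\log|V|)$, for a large $C$. Then $m^{-1/2}\le C_Hr_n$.

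### A.1 The First Stage

Let $\hat\beta$ be the least squares regression of $\tau$ on $u$ over $s$-sparse vectors. Next put $\varpi=1/(1+|\tau|)$ and regress $\varpi y$ on $\varpi(\tau,\tau x,u)$, over coefficients $(\mu,\theta,\alpha)$ with $\theta$ being $k$-sparse and $\alpha$ being $s$-sparse. From the fitted coefficients, set $\hat\gamma=\hat\alpha+\hat\mu\hat\beta$.

In both branches of Step 1, write $b_0=\beta_0-\hat\beta$ and $a_0=\gamma_0-\hat\gamma$.

**Lemma 7** (First-Stage Rate)**.** *If $g_n\le c_0$, then with high probability $\|a_0\|,\|b_0\|\le C(g_n+r_n)$.*

*Proof.* Both regressions have sub-Gaussian regressors and conditionally centered sub-Gaussian noise. We check that the second has a non-degenerate design.

Let $f=\tau(\mu+x'\theta)+u'\alpha$ with $\|(\mu,\theta,\alpha)\|=1$. Conditioning on $u$ gives

$$\mathbb Ef^2\ge K^{-1}\mathbb E(\mu+x'\theta)^2\ge c\|(\mu,\theta)\|^2.$$

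Hence $\|u'\alpha\|_{L^2}\le\|f\|_{L^2}+C\|(\mu,\theta)\|\le C\|f\|_{L^2}$, and so $\mathbb Ef^2\ge c$. By Cauchy–Schwarz, $\mathbb E[\varpi^2f^2]\ge(\mathbb Ef^2)^2/\mathbb E[f^2/\varpi^2]\ge c$.

In either regression, denote the regressor by $z$, the noise by $\varepsilon$ and the coefficient error by $\nu$. The possible directions of $\nu$ have $1/4$-nets of total log-size at most $Cn(g_n+r_n)^2$. By (F1), (F2) and optimality of least squares, the sample averages satisfy

$$c\|\nu\|^2\le\mathbb E_n(z'\nu)^2\le2|\mathbb E_n[\varepsilon z'\nu]|\le C(g_n+r_n)\|\nu\|.$$

The bound on $a_0$ follows from those for $\hat\alpha,\hat\mu,\hat\beta$. ∎

We condition on the auxiliary sample from now on. In both branches, $a_0$ and $b_0$ are $4s$-sparse with norms at most $C$, and

$$e=u'b_0+\eta,\qquad R_0:=R(\theta_0)=u'a_0+\mu_0\eta+\epsilon. \tag{4}$$

### A.2 Feasibility of the Balancing Program

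**Lemma 8** (Trimming)**.** *Let $Y_1,\dots,Y_N\ge0$ be i.i.d. with $\psi_2$ norm at most $A$, and let $\Theta=\Delta^{-1/4}$. With probability at least $1-2e^{-t}$,*

$$\frac1N\sum_iY_i^4\,1\{Y_i\le\Theta\}\le C(A),\qquad \frac1N\sum_iY_i^2\,1\{Y_i>\Theta\}\le C(A)\Delta^2 .$$

*Proof.* The terms of the first sum lie in $[0,1/\Delta]$ and have bounded mean. Hoeffding's inequality applies, since $t=N\Delta^2$. For the second sum,

$$\mathbb E\exp\big(Y^21\{Y>\Theta\}/(2A^2)\big)\le1+2e^{-\Theta^2/(2A^2)}\le1+C(A)\Delta^2,$$

and Chernoff's bound finishes the proof. ∎

**Lemma 9** (Properties of the Pools)**.** *Let $\hat\Sigma_l=\mathbb E_l[uu']$. With high probability, the following hold for all $v\in V$.*

*(i) For $l=1,2$ and all $4s$-sparse unit $a,b$, we have $|a'(\hat\Sigma_l-\Sigma)b|\le C\Delta$. For all $2k$-sparse unit $\nu$, we have $\mathbb E_2(x'\nu)^2\le C$.*

*(ii) $|\mathbb E_2\psi_v-\mathbb E\psi_v|\le C\Delta$, $\ \mathbb E_2(x'v-\psi_v)^2\le C(H^{-4}+\Delta)$, and $\mathbb E_2w_v^2\ge1/(2K)$.*

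*(iii) The constraints (3) are feasible, with $C_1$ independent of $H$.*

*Proof.* Each concentration bound below fails with probability $O(e^{-t})$. The choice of $t$ permits a union bound over $V\times\mathcal N^2$.

Part (i) follows from (F1) and (F2). Part (ii) follows from (F1), from $\operatorname{Var}(x'v)\ge1/K$, and from $\mathbb E(x'v-\psi_v)^2\le H^{-4}\mathbb E(x'v)^6$.

For (iii), fix $v$ and apply Lemma 1 to $\bar w=\psi_v-\mathbb E\psi_v$. Since $\|\bar w\|_{L^2}\le C$, we get $\|M\|_F\le C$. The variable $\|Mu\|^2$ is a sum of squared linear forms, so its $\psi_1$ norm is at most $K^2\|M\|_F^2\le C$.

*Step 1: bias and curvature.* Put $B^0_{ij}=u_i'Mu_j$, and let $Q^0$ be the form built from $\bar w$ and $B^0$. Fix $a,b\in\mathcal N$ and $\omega\in\{1,\bar w\}$. With $z=M\hat\Sigma_1b$,

$$Q^0(u'b,\omega\,u'a)=\mathbb E_2[(\bar w\,u'b-u'z)\,\omega\,u'a].$$

Applying (F1) to the vectors $Mu_i(u_i'b)$ gives $\|z-M\Sigma b\|\le C\Delta$. Now condition on $S_1$, apply (F1) on $S_2$, and replace $z$ by $M\Sigma b$ in the expectation. By Lemma 1,

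$$\Big|Q^0(u'b,\omega\,u'a)-\big\langle(\mathrm{Id}-\Pi)(\bar w\,u'b),\ \omega\,u'a\big\rangle_{L^2}\Big|\le CH^2\Delta .$$

The difference is bilinear in $(a,b)$, so (F2) extends the bound to all $4s$-sparse unit vectors. The inner product is zero if $\omega=1$. It is nonnegative if $\omega=\bar w$ and $a=b$.

*Step 2: trimming rows.* Let $S_1^\circ=\{i\in S_1:\|Mu_i\|\le\Theta\}$. By Lemma 8,

$$\frac1N\sum_{i\in S_1^\circ}\|Mu_i\|^4\le C,\qquad\frac1N\sum_{i\in S_1\setminus S_1^\circ}\|Mu_i\|^2\le C\Delta^2.$$

Given $S_1$, the variables $N^{-1}\sum_{i\notin S_1^\circ}(B_{ij}^0)^2$, for $j\in S_2$, are i.i.d. with $\psi_1$ norm at most $C\Delta^2$. By (F1), their average is at most $C\Delta^2$.

*Step 3: trimming columns.* Put $Y_j=(N^{-1}\sum_{i\in S_1^\circ}(B^0_{ij})^4)^{1/4}$. Given $S_1$, Minkowski's inequality shows that for $q\ge4$,

$$\|Y_j\|_{L^q}^4\le Cq^2\,\frac1N\sum_{i\in S_1^\circ}\|Mu_i\|^4\le Cq^2.$$

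Thus the $Y_j$ are conditionally sub-Gaussian. Define $B_{ij}=B_{ij}^0\,1\{i\in S_1^\circ,\ Y_j\le\Theta\}$. Lemma 8 gives the first constraint in (3). Since $N^{-1}\sum_{i\in S_1^\circ}(B^0_{ij})^2\le Y_j^2$, Lemma 8 and Step 2 also give $\|B-B^0\|_F\le CN\Delta$.

Finally, $|w_v-\bar w|\le C\Delta$ by (ii). By (i) and Cauchy–Schwarz, replacing $(\bar w,B^0)$ by $(w_v,B)$ changes the forms of Step 1 by at most $CH\Delta$. Hence $B$ satisfies the other two constraints. ∎

### A.3 Moments over the Full Pools

For the analysis, give every pool member its treatment and outcome, whether observed or not. Conditionally on the positions drawn in Step 2, these completed pools are i.i.d. samples. They are therefore independent of the positions.

Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the completed pools. Under $\mathbb P^*$ the blocks are i.i.d., and

$$\mathbb E^*[\iota_vh_J]=Q_v(e,h).$$

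**Lemma 10** (Bias, Curvature and Variance)**.** *With high probability, for all $v\in V$,*

$$|Q_v(e,R_0)-Q_v(u'b_0,u'a_0)|\le C_Hr_n, \tag{5}$$

$$Q_v(e,\tau\psi_v)\ge c_*:=1/(4K^2), \tag{6}$$

$$\mathbb E^*[\iota_v^2h_J^2]\le CH^2\quad\text{for }h\in\{R_0,\tau\}. \tag{7}$$

*Proof.* Let $h\in\{R_0,\tau\}$, $\bar h=\mathbb E[h\mid u]$ and $\omega\in\{1,w_v\}$. Put $c_h=\mathbb E[\eta h\mid u]$, which equals $\mu_0\sigma^2(u)$ or $\sigma^2(u)$, respectively. By (4),

$$\begin{aligned}&Q_v(e,\omega h)-Q_v(u'b_0,\omega\bar h)-\mathbb E_2[w_v\omega c_h]\\&\quad=\mathbb E_2\big[w_v\omega(eh-\mathbb E[eh\mid u])\big]-\frac1{N^2}\sum_{i,j}(B_v)_{ij}\eta_i\omega_jh_j-\frac1{N^2}\sum_{i,j}(B_v)_{ij}(u_i'b_0)\omega_j(h_j-\bar h_j).\end{aligned}$$

Condition on all controls. This fixes $w_v$ and $B_v$, with $|w_v|\le2H$ and $\|B_v\|\le CN$. We treat the three terms in turn.

- After symmetrization, the first is a Rademacher sum with $\psi_2$ norm at most $CH^2(\mathbb E_2[e^2h^2]/N)^{1/2}$.
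- Given also $S_2$, the second is linear in the independent variables $\eta_i$. Its $\psi_2$ norm is at most $CH(\mathbb E_2h^2/N)^{1/2}$.
- The third is linear in the independent variables $h_j-\bar h_j$. Its $\psi_2$ norm is at most $CH(\mathbb E_1(u'b_0)^2/N)^{1/2}$.

By (F3), the expected maximum over $V$ of each absolute value is at most $C_Hr_n$. Markov's inequality gives, for all $v,h,\omega$,

$$|Q_v(e,\omega h)-Q_v(u'b_0,\omega\bar h)-\mathbb E_2[w_v\omega c_h]|\le C_Hr_n. \tag{8}$$

In both cases of Assumption 2, $\mathbb E_2[w_v\mu_0\sigma^2]=0$. This proves (5).

For (6), write $Q_v(e,\tau\psi_v)=Q_v(e,w_v\tau)+(\mathbb E_2\psi_v)\,Q_v(e,\tau)$. By (8) and Lemma 9(ii),

$$Q_v(e,w_v\tau)\ge\frac1{2K^2}+Q_v(u'b_0,w_v\,u'\beta_0)-C_Hr_n.$$

If $\hat\beta$ was set to zero, then $b_0=\beta_0$, and the middle term is at least $-C_H\Delta$ by (3). Otherwise Cauchy–Schwarz and Lemma 7 bound its absolute value by $C_H\|b_0\|\le C_Hc_0$.

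Next, (8) and (3) give $|Q_v(e,\tau)-\mathbb E_2[w_v\sigma^2]|\le C_H(r_n+\Delta)$. Under Assumption 2(a), $\mathbb E_2[w_v\sigma^2]=0$. Under Assumption 2(b), $|\mathbb E_2[w_v\sigma^2]|\le CH$ and $|\mathbb E_2\psi_v|\le C(H^{-2}+\Delta)$. In every case,

$$Q_v(e,\tau\psi_v)\ge\frac1{2K^2}-\frac CH-C_Hc_0\ge c_*.$$

Finally, Cauchy–Schwarz and the first constraint in (3) give

$$\mathbb E^*[\iota_v^2h_J^2]\le8H^2\,\mathbb E_2[e^2h^2]+2\big(C_1\,\mathbb E_1e^4\;\mathbb E_2h^4\big)^{1/2}.$$

These averages do not depend on $v$ and have bounded means, so Markov's inequality proves (7). ∎

### A.4 Proof of Theorem 2

Fix $v$. As $\theta-\theta_0$ ranges over vectors supported on $\mathcal J(v)$, the variables $\Psi_l(v,\theta)$ are linear functionals of one random vector of dimension at most $2k+1$. Apply (F4) under $\mathbb P^*$, with a union bound over $V$. With high probability, all corresponding half-space frequencies are within $1/8$ of their probabilities. Consequently, for all such $(v,\theta)$ and every closed half-line $\mathcal H$,

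$$\mathbb P^*(\Psi_1(v,\theta)\in\mathcal H)\ge3/4\quad\Longrightarrow\quad\operatorname{median}_l\Psi_l(v,\theta)\in\mathcal H. \tag{9}$$

By (3), (5), (7) and Chebyshev's inequality, for each $v$,

$$\mathbb P^*(|\Psi_1(v,\theta_0)|\le\varepsilon_n)\ge11/12,\qquad\varepsilon_n=C_H\big(r_n+\Delta\|a_0\|\|b_0\|\big). \tag{10}$$

By (9), the criterion at $\theta_0$ is at most $\varepsilon_n$.

Now let $\theta\ne\theta_0$ be $k$-sparse, and put $\nu=(\theta_0-\theta)/\|\theta_0-\theta\|$. Choose $v\in V$ with $\operatorname{supp}\nu\subseteq\mathcal J(v)$ and $\|\nu-v\|\le H^{-2}$. Then

$$\Psi_1(v,\theta)=\Psi_1(v,\theta_0)+\|\theta-\theta_0\|(A_1+A_2),$$

where $A_1$ and $A_2$ are the block averages of $\iota_v\tau_J\psi_{v,J}$ and $\iota_v\tau_J(x_J'\nu-\psi_{v,J})$.

By (6) and (7), $\mathbb E^*A_1\ge c_*$ and $\operatorname{Var}^*A_1\le CH^4/m$. By (7) and Lemma 9(i)–(ii),

$$\mathbb E^*|A_2|\le CH\big(\mathbb E_2(x'\nu-\psi_v)^2\big)^{1/2}\le C/H+CH\sqrt\Delta.$$

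By the choice of $H$ and $c_0$, each of the events $\{A_1\ge3c_*/4\}$ and $\{|A_2|\le c_*/4\}$ has $\mathbb P^*$-probability at least $23/24$. Together with (10) and (9), this shows that the criterion at $\theta$ is at least $c_*\|\theta-\theta_0\|/2-\varepsilon_n$. Hence

$$\|\hat\theta-\theta_0\|\le4\varepsilon_n/c_*.$$

If $g_n\le c_0$, Lemma 7 gives $\varepsilon_n\le C_H(r_n+g_n^2g_N)$. Otherwise $\varepsilon_n\le C_H(r_n+g_N)$ and $(1\wedge g_n)^2\ge c_0^2$. In both cases the theorem follows. ∎

### A.5 Proof of Theorem 3

Constants may now depend on $p$ and $H$. In particular, $|V|$ is bounded, $m\ge cn$ and $\Delta\le C\sqrt{d/N}$. Put $D=d/(n\sqrt N)$.

For bounded $d$, Theorem 2 gives the claim. For large $d$, the hypothesis on $N$ gives $g_N\le c_0$. We may also assume $r_n,D\le c_0$, since otherwise the zero estimator suffices.

Set $\hat\beta=\hat\gamma=0$. The proof of Lemma 10 covers this choice for any value of $g_n$. Define the matrix $E_v$ by $b'E_va=Q_v(u'b,u'a)$, so that $\|E_v\|\le C\Delta$. By Lemma 9(i), the eigenvalues of $\hat\Sigma_1$ and $\hat\Sigma_2$ lie in $[c,C]$. With sums over the pairs in block $l$, put

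$$Z_l(h)=\Big(\frac1m\sum u_I\tau_I\Big)'\hat\Sigma_1^{-1}E_v\hat\Sigma_2^{-1}\Big(\frac1m\sum u_Jh_J\Big).$$

Run Algorithm 1 with $\Psi_l(v,\theta)-Z_l(R(\theta))$ in place of $\Psi_l(v,\theta)$. These moments are still affine in $\theta$ and i.i.d. across blocks, so (9) applies to them.

*Mean of the correction.* We have $\mathbb E^*Z_1(R_0)=\hat b'E_v\hat a$, where

$$\hat b=\hat\Sigma_1^{-1}\mathbb E_1[u\tau],\qquad\hat a=\hat\Sigma_2^{-1}\mathbb E_2[uR_0].$$

Given the controls, these vectors are independent, with means $\beta_0$ and $\gamma_0$ and covariances at most $CI/N$. Hence $\hat b'E_v\hat a$ has conditional mean $\beta_0'E_v\gamma_0$ and conditional variance at most $C(1/N+d/N^2)\le C/N$. By (5) and Chebyshev's inequality, with high probability the corrected moment at $\theta_0$ has $\mathbb P^*$-mean $O(n^{-1/2})$ for all $v$.

*Variance of the correction.* Let $h$ be $R_0$ or a coordinate of $\tau x$. Put $\Gamma_1=\mathbb E_1[\tau^2uu']$ and $\Gamma_2=\mathbb E_2[h^2uu']$. Then

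$$\mathbb E\|\Gamma_2\|_F^2\le\|\mathbb E[h^2uu']\|_F^2+N^{-1}\mathbb E[h^4\|u\|^4]\le C(d+d^2/N)\le Cd,$$

and the same holds for $\Gamma_1$. So with high probability $\|\Gamma_1\|_F,\|\Gamma_2\|_F\le C\sqrt d$ and $\mathbb E_1\tau^2,\mathbb E_2h^2\le C$, for all these $h$.

Under $\mathbb P^*$, the two block averages in $Z_1(h)$ are independent. Their means have norm at most $C$, and their covariances are at most $\Gamma_1/m$ and $\Gamma_2/m$. Therefore $|\mathbb E^*Z_1(h)|\le C\Delta$ and

$$\operatorname{Var}^*Z_1(h)\le C\Delta^2\Big(\frac{\|\Gamma_1\|+\|\Gamma_2\|}{m}+\frac{\|\Gamma_1\|_F\|\Gamma_2\|_F}{m^2}\Big). \tag{11}$$

Take $h=R_0$. With high probability, the pool maxima of $\tau^2$ and $R_0^2$ are at most $C\log N$, and so $\|\Gamma_1\|,\|\Gamma_2\|\le C\log N$. Since $N\ge d\log(ed)$, we have $\Delta^2\log N\le C$. Thus (11) is at most $C(1/n+D^2)$. It follows that (10) holds for the corrected moments with $\varepsilon_n=C(n^{-1/2}+D)$.

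Now take $h$ to be a coordinate of $\tau x$, and use $\|\Gamma_l\|\le\|\Gamma_l\|_F$ in (11). For every unit vector $\nu$, this gives

$$\mathbb E^*Z_1(\tau x'\nu)^2\le C(\Delta^2+\Delta D+D^2)\le Cc_0^2.$$

For small $c_0$, the correction changes the slope $A_1+A_2$ by at most $c_*/4$, with $\mathbb P^*$-probability at least $11/12$. The failure probabilities sum to at most $1/4$. The argument of Appendix A.4 now gives $\|\hat\theta-\theta_0\|\le8\varepsilon_n/c_*$. ∎

## B Omitted Proofs from Section 3

All constants in this appendix are absolute. Put $\bar s=s\wedge\lfloor(d-1)/2\rfloor$ and $q=\lfloor(d-1)/(2\bar s)\rfloor$. Then $\bar s\asymp s$ and $q\asymp d/s$.

### B.1 A Mixture Bound

Split the coordinates of $\mathbb R^{\bar sq}$ into $\bar s$ groups of size $q$. Draw a unit vector $v$ by choosing one coordinate in each group and giving it the value $\pm\bar s^{-1/2}$. All choices and signs are uniform and independent.

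Under the reference law $P_0$, let $G$ be a uniform sign, and let $\xi_1,\xi_2\in\mathbb R^{\bar sq}$, $\xi_3\in\mathbb R^{d-1-2\bar sq}$, $\tau$ and $y$ be standard normal. All of these are independent.

Put $z=(z_1,z_2)=(v'\xi_1,v'\xi_2)$. Under $P_v$, the sign $G$ is again uniform, and $(\tau,y,z_1,z_2)$ has conditional law $N(0,I+E_G)$, where $E_G$ does not depend on $v$. The vector $\xi_3$ and the components of $\xi_1,\xi_2$ orthogonal to $v$ remain standard normal and independent of the rest. An unlabeled observation omits $(\tau,y)$.

**Lemma 11** (Indistinguishable Mixtures)**.** *Let $\lambda^2=c\kappa_n$ and $0\le\zeta\le c(1\wedge g_N)$, for a small $c>0$. Suppose that $E_G$ has zero diagonal and zero $(\tau,y)$ entry. Suppose also that its $(z_1,z_2)$ entry is at most $\zeta$ in absolute value, and its other entries are at most $2\lambda$ in absolute value. Then the law of the full sample under $P_0$ is within total variation distance $1/2$ of its law under $P_v$, averaged over $v$.*

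*Proof.* Let $o=(G,\tau,y)$. The likelihood ratio of one labeled observation is a function $F(o,z)$. Expand it in Hermite polynomials of $z$, and let $c_j$ be the squared $L^2(P_0)$ norm of the part of degree $j$.

The law of $o$ is the same under $P_0$ and $P_v$, so the part of degree zero is $1$. The part of degree one is $z'\,\mathbb E_v[z\mid o]$, which gives $c_1\le16\lambda^2$. A Gaussian integral gives

$$\sum_{j\ge1}c_j=\mathbb E\det(I-E_G^2)^{-1/2}-1\le C(\lambda^2+\zeta^2).$$

Let $\tilde v$ be an independent copy of $v$, with corresponding pair $\tilde z$, and put $\rho=v'\tilde v$. Under $P_0$, the pairs $z$ and $\tilde z$ have cross-covariance $\rho I$ and are independent of $o$. Hence

$$0\le\mathbb E_0[F(o,z)F(o,\tilde z)]=\sum_{j\ge0}c_j\rho^j\le\exp\{c_1\rho+C(\lambda^2+\zeta^2)\rho^2\}.$$

For an unlabeled observation, take $o=G$. The part of degree one then vanishes, and the bound becomes $\exp(C\zeta^2\rho^2)$. The $\chi^2$ divergence of the mixture therefore satisfies

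$$1+\chi^2\le\mathbb E\,e^{nc_1\rho+A\rho^2}\le\big(\mathbb Ee^{2nc_1\rho}\big)^{1/2}\big(\mathbb Ee^{2A\rho^2}\big)^{1/2},\qquad A=C(n\lambda^2+N\zeta^2). \tag{12}$$

The overlap $\rho$ is an average of $\bar s$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/q$.

For the first factor, put $h=\log(1+\sqrt{q/\bar s})$. Then $\cosh h-1\le q/(2\bar s)$. For small $c$ we have $2nc_1\le\bar sh$, and so

$$\mathbb Ee^{2nc_1\rho}\le\{1+(\cosh h-1)/q\}^{\bar s}\le e^{1/2}.$$

For the second factor, each of the $\bar s$ variables has squared $\psi_2$ norm $1/\log(1+q)$. Hence $\|\rho\|_{\psi_2}^2\le C/(\bar s\log(1+q))$. Also $A\le Cc\,\bar s\log(1+q)$. For small $c$, it follows that $\mathbb Ee^{2A\rho^2}\le2$.

By (12), $\chi^2\le(2\sqrt e)^{1/2}-1<1$. The total variation distance is at most $\sqrt{\chi^2}/2$. ∎

Suppose a parameter is zero under $P_0$ and has norm $r$ under every $P_v$. By Lemma 11, any test between the two hypotheses has error probabilities summing to at least $1/2$. The minimax error for that parameter is therefore at least $r/2$.

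### B.2 Proof of Theorem 4

*The nuisance term.* Take $u=(G,\xi_1,\xi_2,\xi_3)$. Then $P_0$ belongs to the model, with all coefficients zero. Let $\lambda^2=c\kappa_n$, $\zeta=c(1\wedge g_N)$ and $\vartheta=\lambda^2\zeta$.

Under $P_v$, let $(z_1,z_2)$ given $G$ be centered Gaussian with unit variances and covariance $\zeta G$. Set

$$\tau=\lambda z_1+\eta,\qquad y=\vartheta G\tau-\lambda z_2+\epsilon,$$

where $\eta\sim N(0,1-\lambda^2)$ and $\epsilon\sim N(0,1-\lambda^2+\vartheta^2)$ are independent of each other and of $u$.

This is model (1) with $\mu_0=0$, $\theta_0=(\vartheta,0,\dots,0)'$, and $\bar s$-sparse nuisance vectors of norm $\lambda$. The controls are centered and sub-Gaussian with $\Sigma=I$.

We check Assumption 3. Given $G$, the other controls are Gaussian with covariance at most $2I$, so $\operatorname{Var}(u'Mu\mid G)\le C\|M\|_F^2$. Moreover,

$$\mathbb E[u'Mu\mid G]=\operatorname{tr}M+2\zeta G\,v'M_{12}v,$$

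where $M_{12}$ is the $(\xi_1,\xi_2)$ block of $M$. The variance of this expression is at most $4\zeta^2\|M\|_F^2$. Thus Assumption 3 holds.

Given $G$, both $\tau$ and $y$ have variance one, and

$$\operatorname{Cov}(\tau,y\mid G)=(\vartheta-\lambda^2\zeta)G=0.$$

The covariances of $\tau$ with $(z_1,z_2)$ are $(\lambda,\lambda\zeta G)$. Those of $y$ are $(\lambda(\vartheta-\zeta)G,\ \lambda(\vartheta\zeta-1))$. Lemma 11 applies and gives

$$\mathfrak M\ge\vartheta/2\gtrsim\kappa_n(1\wedge g_N).$$

*The oracle term.* Take $\mu_0=0$, $\alpha_0=\beta_0=0$, and independent standard normal $u,\tau,\epsilon$. The Kullback–Leibler divergence between the samples at $\theta$ and $\tilde\theta$ is $n\|\theta-\tilde\theta\|^2/2$, for any $N$.

The $k$-sparse unit ball contains a $c$-separated set of log-size at least $ck\log(ep/k)$; see [22]. Scale this set by a small multiple of $r_n$. Fano's inequality gives $\mathfrak M\gtrsim r_n$ when $k\log(ep/k)$ exceeds a large constant. Otherwise, two points at distance $cn^{-1/2}$ give the same bound.

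Taking the larger of the two lower bounds proves the theorem. ∎

### B.3 Proof of Proposition 5

Let $W=1$ for part (a) and $W=G$ for part (b). Let $(G,\xi_1,\xi_2,\xi_3)$ have its reference law under every hypothesis, and put

$$u=(G,\ \xi_1,\ W(\xi_1+\xi_2),\ \xi_3).$$

This change of variables is invertible. The law of $u$ is centered, satisfies the design conditions of Assumption 1, and is the same under all hypotheses. For $W=1$ it is a bounded linear image of independent coordinates, so it also satisfies Assumption 3.

Under $P_v$, set

$$\tau=\lambda z_1+\eta,\qquad y=\lambda^2W\tau-\lambda W(z_1+z_2)+\epsilon,$$

where $\eta\sim N(0,1-\lambda^2)$ and $\epsilon\sim N(0,1-2\lambda^2+\lambda^4)$ are independent of each other and of $u$. The term $W(z_1+z_2)$ is an $\bar s$-sparse linear function of $u$, so this is an instance of (1).

Given $G$, the variables $\tau$ and $y$ are uncorrelated with unit variances. Their covariances with $z_1$ and $z_2$ are at most $\lambda$ in absolute value. Lemma 11 therefore applies with $\zeta=0$.

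All coefficients vanish under $P_0$. Under $P_v$, we have $\mu_0=\lambda^2$ in part (a) and $\|\theta_0\|=\lambda^2$ in part (b). Both minimax errors are at least $\lambda^2/2=c\kappa_n/2$. ∎
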